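\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Monotone Ascent for the\\ Lexicographic Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholded lexicographic problems ask for progress on one objective without loss on the more important ones. The Lexicographic Projection Algorithm (LPA) of Tercan and Prabhu achieves this by projecting gradients onto hypercones. The existing proof of its ascent guarantee rests on an explicit projection formula and long trigonometric calculations, and it is incomplete beyond two objectives. We give a two-paragraph proof for any number of objectives. Its only tool is that projecting onto a convex cone cannot lower the inner product with a vector of that cone. The proof covers both published forms of the algorithm and needs only differentiability. Finally, we recover the original step-size conditions and lower bounds.
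\end{abstract}

\section{Introduction}

In many multiobjective learning tasks, a user can rank the objectives and say what level of each is good enough. Thresholded lexicographic ordering models such preferences \cite{gabor}. A gradient method for this ordering should improve the first objective that is below its threshold while protecting all objectives ranked above it.

Tercan and Prabhu \cite{tp} proposed LPA for this purpose. Their main theoretical result \cite[Proposition 5.1]{tp} concerns concave, $L$-smooth objectives. It says that a small enough step of LPA lowers neither the current objective nor any earlier one, and that the current objective strictly improves except at its optimum or at a $\Delta$-Pareto-stationary point.

Their argument computes the projected gradient. It proves a planarity lemma from the Karush--Kuhn--Tucker (KKT) conditions, derives a projection formula, and expands inner products and norms using that formula. However, the guarantee depends only on the signs of some inner products, and these signs can be found without computing any projection.

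\medskip
\noindent\emph{\textbf{Our Contributions.}}
(1)~We prove the guarantee from one elementary property of convex cones, for all numbers of objectives at once and without concavity or $L$-smoothness.
(2)~We show by example that a claim used in the earlier proof for three or more objectives is false. Our proof does not need it.
(3)~We derive the quantitative bounds of \cite{tp} from the same property.

\section{Related Work}

Uchibe and Doya \cite{uchibe} project a policy gradient onto halfspaces determined by constraints. Tercan and Prabhu \cite{tp} replace halfspaces with hypercones, so that the protected objectives have positive directional derivatives. We keep this observation of theirs as the first step of our proof. Their Appendices E and G contain the only earlier proof of the guarantee that we know.

Later methods for ordered objectives use halfspaces. Qiu et al.\ \cite{qiu} project onto an intersection of halfspaces, where a protected objective can have directional derivative zero. Zhou et al.\ \cite{zhou} use a recursion of halfspace projections. They obtain the identity $\ip{g}{u}=\norm{u}^2$ for the leading gradient $g$ and the direction $u$, and they bound the loss in the protected objectives. Neither result gives the guarantee for LPA. Successive projections also appear in PCGrad \cite{yu}. Quinton and Rey \cite{quinton} point out that PCGrad can leave conflicts unresolved when there are more than two objectives, and our first example shows the same effect for hypercones.

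The tools we use are classical. Lemma~\ref{lem:cone} is part of Moreau's description of projections onto cones \cite{moreau}, which Attouch, Garrigos and Goudou \cite{attouch} apply to multiobjective descent. Bounding a vector away from zero through its inner product with a fixed feasible vector is the device of Novikoff's perceptron proof \cite{novikoff}. What we add is that these ideas suffice for the whole analysis of LPA.

\section{Background}\label{sec:background}

\noindent\textbf{Thresholded Lexicographic Optimization.}
We are given differentiable objectives $F_1,\dots,F_K:\R^n\to\R$, in decreasing order of importance, and thresholds $\tau_1,\dots,\tau_{K-1}$. At a point $x$, the \emph{current index} $i=i(x)$ is the least $j<K$ with $F_j(x)<\tau_j$, or $K$ if there is no such $j$. We write $g_j=\nabla F_j(x)$.

\medskip
\noindent\textbf{Hypercones.}
Fix $0<\Delta\le\pi/2$ and put $s=\sin\Delta$. The hypercone $C_j$ consists of $0$ and the vectors that make an angle of at most $\pi/2-\Delta$ with $g_j$. Thus
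\[
C_j=\{v\in\R^n:\ip{g_j}{v}\ge s\norm{g_j}\norm{v}\}\quad\text{if }g_j\ne0 .
\]
If $g_j=0$, no angle is defined and $C_j=\{0\}$. Each $C_j$ is a closed cone, it is convex by the triangle inequality, and
\begin{equation}\label{eq:positive}
\ip{g_j}{v}>0\qquad\text{for every nonzero }v\in C_j .
\end{equation}
For a closed convex cone $C$, let $P_Cw$ be the point of $C$ nearest to $w$.

\medskip
\noindent\textbf{Stationary Points.}
The point $x$ is \emph{$\Delta$-Pareto-stationary} for $F_1,\dots,F_i$ if no direction lies within angle $\pi/2-\Delta$ of all of $g_1,\dots,g_i$, that is, if $C_1\cap\dots\cap C_i=\{0\}$. We call such a point \emph{stationary}. Every maximizer of $F_i$ is stationary, since $g_i=0$ there.

\section{LPA: Hypercone Projections for Ordered Objectives}\label{sec:lpa}

A step of LPA moves from $x$ to $x+\alpha u$, where $\alpha>0$. The direction $u$ is described in two ways in \cite[Section 5]{tp}, and we treat both.

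\medskip
\noindent\emph{Joint form.} The text that introduces the guarantee takes
\[
u=P_{C_1\cap\dots\cap C_{i-1}}\,g_i .
\]
\emph{Successive form.} The pseudocode \cite[Algorithm 2]{tp} computes
\[
u=P_{C_{i-1}}\cdots P_{C_1}\,g_i
\]
and then tests whether $u\in C_1\cap\dots\cap C_i$. It returns $u$ if so. Otherwise it halts and produces no further iterate.

\medskip
Both formulas give $u=g_1$ when $i=1$, and they also agree when $i=2$. As in the analysis in \cite{tp}, the optional active-constraints heuristic is off. The printed test uses a strict angle inequality; this only rejects more directions, so our proof covers that reading too.

\subsection{Shortcomings of the Prior Analysis}\label{sec:issues}

We first settle three points about what the guarantee asserts.

\medskip
\noindent\textbf{Exceptional Cases.}
The printed statement can be read as promising strict ascent \emph{at} stationary points. This is a slip of wording: its proof lists them as exceptions, and $g_2=-g_1$ gives $u=0$ when $i=2$. The condition $\Delta>0$ is necessary, as \cite{tp} explains, because a step orthogonal to $g_1$ lowers a strictly concave $F_1$. The convention for $g_j=0$ is also necessary, because any move from a unique maximizer of $F_j$ lowers $F_j$.

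\medskip
\noindent\textbf{Problems with Three Objectives.}
The proof in \cite[Appendix G.2]{tp} asserts that successive projection lands in all the earlier cones whenever $x$ is not stationary. This is false. Take $n=K=3$, $\tau_1=\tau_2=-1$, $x=0$, and linear objectives $F_j(y)=\ip{g_j}{y}$ with
\[
g_1=(-1,0,1),\qquad g_2=(1,0,0),\qquad g_3=(-1,1,0).
\]
Let $0<s\le1/4$ and $c=\cos\Delta$. The cosines of the angles between $(2,5,5)$ and these gradients are $1/\sqrt{12}$, $2/\sqrt{54}$ and $1/\sqrt{12}$. All exceed $1/4$, so $x$ is not stationary. Since $g_3\in C_1$, Eq.~\eqref{eq:formula} in the appendix gives
\[
u=P_{C_2}g_3=(c-s)(s,c,0),\qquad \ip{g_1}{u}=-s(c-s)<0 .
\]
Every step along $u$ would lower $F_1$. The final test is therefore an essential part of the successive form, and it can halt that form at a nonstationary point. The guarantee itself is unaffected, since it assumes that LPA produces the iterates in question.

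\medskip
\noindent\textbf{Problems with a Uniform Step Size.}
The step-size conditions in \cite[Appendix G]{tp} involve the gradients at the current iterate, and ``small enough'' has to be understood in this way. Take $n=1$, $F_1(x)=-x^2$, $F_2(x)=x$, $\tau_1=-2$ and $x^{(0)}=-1$. Then $u=1$ as long as the iterate is negative. With the constant step $\alpha=1/(m+1/4)$, for any integer $m\ge1$, we get $x^{(m)}=-\alpha/4$ and $x^{(m+1)}=3\alpha/4$. So $F_1$ eventually decreases for arbitrarily small constant steps.

\section{Inner Product Approach for LPA}\label{sec:main}

We now state the guarantee. It contains \cite[Proposition 5.1]{tp}, with weaker hypotheses and with strict ascent of the earlier objectives as well.

\begin{proposition}\label{prop:main}
Let $F_1,\dots,F_K$ be differentiable. Suppose that LPA, in either form, takes the step $x^{(l+1)}=x^{(l)}+\alpha u$, and let $i=i(x^{(l)})$. If $\alpha>0$ is small enough, depending on $x^{(l)}$, then
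\[
F_j(x^{(l+1)})\ge F_j(x^{(l)})\qquad\text{for all }j\le i .
\]
All these inequalities are strict unless $x^{(l)}$ is $\Delta$-Pareto-stationary for $F_1,\dots,F_i$.
\end{proposition}

The proof uses one fact about projections.

\begin{lemma}\label{lem:cone}
Let $C$ be a closed convex cone and $p=P_Cw$. Then $\ip{p}{v}\ge\ip{w}{v}$ for every $v\in C$, with equality for $v=p$.
\end{lemma}

\begin{proof}
We have $p+tv\in C$ for $t\ge0$, and for all $t\ge-1$ if $v=p$. On this range, $\norm{p+tv-w}^2$ is least at $t=0$. Its derivative there, $2\ip{p-w}{v}$, is therefore nonnegative, and it is zero if $v=p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $x=x^{(l)}$. If $u=0$, no objective changes. If $u\ne0$, then $\ip{g_j}{u}>0$ for every $j\le i$. Indeed, $u\in C_j$ by construction and \eqref{eq:positive} applies, except for $j=i$ in the joint form, where the lemma gives $\ip{g_i}{u}=\norm{u}^2$. Hence
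\[
F_j(x+\alpha u)-F_j(x)=\alpha\ip{g_j}{u}+o(\alpha)>0
\]
for all $j\le i$ and all small enough $\alpha>0$.

It remains to show that $u\ne0$ when $x$ is not stationary. Choose a nonzero $v\in C_1\cap\dots\cap C_i$. In both forms, $u$ is obtained from $g_i$ by projections onto cones that contain $v$. By the lemma, none of them lowers the inner product with $v$. So
\begin{equation}\label{eq:witness}
\ip{u}{v}\ge\ip{g_i}{v}>0,
\end{equation}
and $u\ne0$.
\end{proof}

\begin{remark}\label{rem:step}
If the objectives are $L$-smooth and $u\ne0$, then every step size with
\[
0<\alpha<\frac{2\sin\Delta}{L}\,\min_{j\le i}\frac{\norm{g_j}}{\norm{g_i}}
\]
is small enough. Appendix~\ref{app:bounds} proves this, together with the lower bounds of \cite{tp}.
\end{remark}

\subsection{Discussion and Comparison with the Earlier Proof}

For two objectives, \cite{tp} needs the KKT planarity lemma, the projection formula, and three trigonometric expansions, of $\ip{g_1}{u}$, $\norm{u}^2$ and $\ip{g_2}{u}$. Here the sign of the first quantity comes from $u\in C_1$, and the other two are equal by Lemma~\ref{lem:cone}. For more objectives, \cite{tp} relies on the claim refuted in Section~\ref{sec:issues} and omits the proof of strict ascent. Inequality~\eqref{eq:witness} supplies that proof, whatever the number and order of the projections.

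\section{Conclusion}

We proved the ascent guarantee of LPA from two observations. A nonzero output of the algorithm improves every objective up to the current one, and any direction common to their cones certifies that the output is nonzero. The circular shape of the hypercones plays no role, so the same proof works for any closed convex cones satisfying \eqref{eq:positive}. Future work could use this freedom to choose cones for which the joint projection is cheap, since the joint form always makes progress at nonstationary points.

\appendix

\section{Technical Appendix Organization}

The proof of Proposition~\ref{prop:main} is complete without this appendix. Appendix~\ref{app:cone} gives the projection formula, which serves only the example in Section~\ref{sec:issues} and the comparison with \cite{tp}. Appendix~\ref{app:bounds} gives the quantitative bounds.

\section{Cone Projection}\label{app:cone}

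Let $a=g_j/\norm{g_j}$, and let $w\ne0$ make an angle $\phi$ with $a$, where $\pi/2-\Delta<\phi\le\pi-\Delta$. Write $w=\norm{w}(a\cos\phi+b\sin\phi)$ with $b$ a unit vector orthogonal to $a$. The vectors $e=a\sin\Delta+b\cos\Delta$ and $h=a\cos\Delta-b\sin\Delta$ are orthonormal, and
\[
w=\norm{w}\sin(\phi+\Delta)\,e+\norm{w}\cos(\phi+\Delta)\,h .
\]
Since $h$ makes the angle $\Delta$ with $a$, the cone $C_j$ lies in the halfspace $\{v:\ip{h}{v}\ge0\}$. The coefficient of $h$ above is negative, so the first term is the projection of $w$ onto this halfspace. That term is a nonnegative multiple of $e\in C_j$. Therefore
\begin{equation}\label{eq:formula}
P_{C_j}w=\norm{w}\sin(\phi+\Delta)\,(a\sin\Delta+b\cos\Delta).
\end{equation}
Substituting for $b$ gives \cite[Eq.~(4)]{tp}. For smaller $\phi$ the projection is $w$, and for larger $\phi$ it is $0$.

The last case is not separated in \cite{tp}. Proposition~\ref{prop:main} still holds if the successive form applies \eqref{eq:formula} in that case too. The first paragraph of the proof uses only the final test. In the second, each vector $w$ to be projected satisfies $\ip{w}{v}>0$ by induction. Since $v\in C_j$, this forces $\phi<\pi-\Delta$, so the case does not arise.

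\section{Exact Lower Bounds}\label{app:bounds}

Assume that each $F_j$ is $L$-smooth, meaning that $\nabla F_j$ is $L$-Lipschitz. For a step of LPA, put $D_j=F_j(x+\alpha u)-F_j(x)$.

\begin{proposition}\label{prop:bounds}
For every $\alpha>0$ the following hold.
\begin{enumerate}
\item[(a)] $\norm{u}\le\norm{g_i}$. If $x$ is not stationary, then also $\norm{u}\ge s\norm{g_i}$.
\item[(b)] $D_j\ge\alpha\norm{u}\bigl(s\norm{g_j}-\tfrac{L\alpha}{2}\norm{u}\bigr)$ for $j<i$, and in the successive form also for $j=i$.
\item[(c)] $D_i\ge\alpha\bigl(1-\tfrac{L\alpha}{2}\bigr)\norm{u}^2$ in the joint form, and in both forms when $i\le2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equality in Lemma~\ref{lem:cone} gives $\norm{p}^2=\ip{w}{p}\le\norm{w}\norm{p}$, so no projection increases the norm. If $x$ is not stationary, \eqref{eq:witness} gives $\norm{u}\norm{v}\ge\ip{g_i}{v}\ge s\norm{g_i}\norm{v}$. This proves (a). Next,
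\[
D_j=\int_0^\alpha\ip{\nabla F_j(x+tu)}{u}\,dt\ge\alpha\ip{g_j}{u}-\frac{L\alpha^2}{2}\norm{u}^2 .
\]
Now (b) follows from $u\in C_j$, and (c) from $\ip{g_i}{u}=\norm{u}^2$.
\end{proof}

If $u\ne0$, then $g_1,\dots,g_i$ are nonzero, and by (a) the condition in Remark~\ref{rem:step} makes the right sides of (b) and (c) positive. This proves the remark.

These bounds include those of \cite[Appendix G]{tp}. For any $K$, parts (a) and (b) give
\[
D_j\ge\alpha\norm{u}\Bigl(\sin\Delta\,\norm{g_j}-\frac{L\alpha}{2}\norm{g_i}\Bigr)\qquad(j<i),
\]
which is the general bound there. For two objectives, a nonzero $u$ is either $g_i$ itself or, by \eqref{eq:formula}, a vector of norm $\norm{g_2}\sin(\phi+\Delta)$, where $\phi$ is the angle between $g_1$ and $g_2$. Substituting this norm into (b) and (c) gives the two-objective bounds and their step-size conditions.

\end{document}
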